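# Redundant Edges and Flexibility Expansion in Optimally Scheduled Parallel Server Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varma and Maguluri design flexibility graphs by minimizing the ERP number, which governs the heavy-traffic queue length under MaxWeight and ignores redundant edges. We ask how flexibility should be built when the scheduling policy is optimized as well. Policies may know the arrival rates, and the heavy-traffic limit is taken with the graph fixed.

First, for every flexibility graph, a convex flow along the redundant edges determines the optimal queue length within a factor $O(\log^{3/2}(e+h))$, where $h$ is the depth of the CRP-graph. The exponent is tight. Second, for $\eta$ customer types and $\eta$ servers with unit rates and variances, we find the order of the least queue length compatible with each ERP number. Full flexibility can be matched asymptotically if and only if the ERP number is $o(\eta/\log^{3/2}\eta)$. Third, we add edges to the dedicated version of this system one at a time. The best expansion has average regret $\Theta(\log^{3/4}\eta)$, and the best worst-case regret is $\Theta(\log^{5/4}\eta)$. Under MaxWeight, both are $\Theta(\sqrt\eta)$.

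## 1. Introduction

In a parallel server system, a bipartite flexibility graph records which servers can handle which customer types. Its edges represent investments such as tooling a plant or training an agent, and they are often acquired gradually.

Varma and Maguluri (2021), henceforth VM, study these investments through the transportation polytope of the graph. An edge is *redundant* if no feasible fluid assignment uses it. Deleting the redundant edges leaves the complete resource pooling (*CRP*) components, whose count is the *ERP number*. VM show that the queue length under MaxWeight grows linearly with this number, and they optimize it.

Consider $\eta$ dedicated customer–server pairs that are joined, one edge at a time, into a path. Every new edge is redundant, so the ERP number does not move until an edge closes a cycle. A closing edge, however, brings no new pair into the network. VM resolve this conflict by closing about $\sqrt\eta$ cycles along the way.

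A redundant edge carries no fluid, but it can carry capacity that would otherwise be idle. In heavy traffic, this capacity has the same order as all the slack in the system. The designs above may therefore reflect the choice of MaxWeight as much as the graph. This leads to three questions.

- **Q1.** What are the redundant edges of a given graph worth under the best policy?
- **Q2.** How much delay does a given ERP number force on every policy?
- **Q3.** When edges are acquired one at a time and each graph is scheduled optimally, where should they go, and when should cycles be closed?

### 1.1. Main Contribution

Let $Q$ denote the optimal scaled queue length in heavy traffic. For unit rates and variances, our normalization makes $Q=1$ under full flexibility, and makes the MaxWeight queue length equal to the ERP number.

**Value of redundant edges.** Each CRP component sends its slack along redundant edges. Let $F_l$ be the slack passing through component $l$, and let $v_l$ be its arrival variance. Theorem 1 shows that $\min\sum_l v_l/F_l$ determines $Q$ within a factor $O(\log^{3/2}(e+h))$, for arbitrary rates and variances.

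**Cost of the ERP number.** For $\eta$ types and $\eta$ servers with unit rates and variances, Theorem 2 shows that the best connected graph with ERP number $d$ has
$$Q=1+\Theta\big(\sqrt H+H\big),\qquad H=\log^{3/2}(e+d-1)\,\log\frac{\eta}{\eta-d+1}.$$
Thus a system with almost linearly many bottlenecks can perform like a fully flexible one.

**Sequential expansion.** Our main result answers Q3 for the same system, started from dedicated pairs. Theorem 3 gives a family of expansions that matches the regret of any other expansion within a universal factor, at all times simultaneously. Theorem 4 gives the optimal average and worst-case regrets. In contrast to the solution of VM, cycles are closed only polylogarithmically often, and the orientation of the path matters.

### 1.2. Literature Review

#### 1.2.1. Scheduling without Complete Resource Pooling

Heavy-traffic scheduling is well understood under CRP (Harrison and López 1999, Bell and Williams 2001, Stolyar 2004). Without CRP, Hurtado-Lange and Maguluri (2022) analyze MaxWeight. Afèche et al. (2022), Hillas et al. (2023) and Cardinaels et al. (2024) analyze first-come first-served and redundancy policies through the acyclic graph of CRP components. These results concern fixed policies.

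The closest work on optimal control is Pesic and Williams (2016), who give structural results and sufficient conditions for solving the Brownian control problem in higher workload dimension. We estimate the optimal cost itself, uniformly over graphs. Our policy borrows the idea of favoring the least flexible customers in a nested system (see Gardner et al. 2017).

#### 1.2.2. Process Flexibility

Jordan and Graves (1995) introduced chaining. Simchi-Levi and Wei (2012) showed, in a single-period model, that the edge closing a long chain is the most valuable one. Shi et al. (2019) construct sparse graphs satisfying CRP. The expansion problem studied here is that of VM, with the optimal queue length in place of the ERP number.

#### 1.2.3. Up-Right Matching

Our logarithmic powers originate in the exponent $3/4$ of planar up-right matching (Shor 1986, Rhee and Talagrand 1988, Leighton and Shor 1989, Coffman and Shor 1991). Cheng et al. (2026) obtain sharp asymptotics for a related white-noise problem. Lemma 1 is a Brownian form of the matching estimate, and we claim no novelty for its exponent. We prove the form we need using Shor's multiscale construction and the ellipsoid method of Talagrand (1994).

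### 1.3. Outline of the Paper

Section 2 gives the model and answers Q1. Section 3 answers Q2 and Q3. Section 4 describes the scheduling policy, and Section 5 concludes. Proofs omitted from the main text are in the appendices.

### 1.4. Notation

We write $[n]=\{1,\dots,n\}$ and $a^\pm=\max\{\pm a,0\}$. The letters $c,C$ denote positive universal constants that may change between lines. The processes $B_1,B_2,\dots$ are independent standard Brownian motions.

## 2. Optimally Scheduled Parallel Server Queues

### 2.1. Model

We use the discrete-time model of VM. The customer types are $\mathcal I=[m]$, the servers are $\mathcal J=[n]$, and the edges are $\mathcal E\subseteq\mathcal I\times\mathcal J$. The demand and supply vectors $\boldsymbol\nu,\boldsymbol\mu$ have positive integer entries. The transportation polytope consists of the nonnegative matrices supported on $\mathcal E$ with row sums $\boldsymbol\nu$ and column sums $\boldsymbol\mu$. We assume that it is nonempty.

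The arrivals $a_i(k)\in\{0,\dots,A_{\max}\}$ are independent across types and i.i.d. across slots. Their mean is $(1-\epsilon)\nu_i$, and their variance tends to $\sigma_i^2>0$ as $\epsilon\downarrow0$. In each slot, server $j$ divides $\mu_j$ indivisible units of service among its neighbors. If type $i$ is offered $s_i(k)$ units, then
$$q_i(k)=\big(q_i(k-1)+a_i(k)-s_i(k)\big)^+,\qquad q_i(0)=0.$$
A policy chooses the service in slot $k$ from the parameters and the earlier arrivals. Define
$$Q(\mathcal E)=\limsup_{\epsilon\downarrow0}\;2\epsilon\inf_{\text{policies}}\;\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E\sum_i q_i(k).$$
All our lower bounds also hold for the $\liminf$ in $\epsilon$.

Let $(\mathcal I_l,\mathcal J_l)$, $l\in[d]$, be the CRP components. Their loads and variances are
$$\rho_l=\sum_{i\in\mathcal I_l}\nu_i=\sum_{j\in\mathcal J_l}\mu_j,\qquad v_l=\sum_{i\in\mathcal I_l}\sigma_i^2.$$
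The *CRP-graph* has an arc from $l'$ to $l\ne l'$ when a type in $\mathcal I_{l'}$ is adjacent to a server in $\mathcal J_l$. It is acyclic (VM, Lemma 7). Write $l\prec l'$ if it has a directed path from $l'$ to $l$, so that spare capacity can travel from $l$ to $l'$. A *chain* is a sequence $l_1\prec\dots\prec l_r$, and it *starts* at $l_1$. The *depth* $h$ is the largest number of elements in a chain.

### 2.2. Heavy-Traffic Bounds for a Given Flexibility Graph

We begin with a lower bound in the spirit of Loynes (1962). Each component looks back over its own time window, and the windows must respect the order. Define
$$V(\mathcal E)=\mathbb E\sup\Big\{\sum_{l=1}^d\big(\sqrt{v_l}\,B_l(t_l)-\rho_lt_l\big):\ \boldsymbol t\ge0,\ \ t_l\ge t_{l'}\text{ whenever }l\prec l'\Big\}.$$

**Proposition 1.** $Q(\mathcal E)\ge2V(\mathcal E)$.

For the upper bound, we divide both the slack and the arrival noise among chains.

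**Definition 1 (Sharing Plan).** A sharing plan is a finite family of chains $p$ with numbers $f_p>0$ and $\alpha_{p,l}\ge0$, $l\in p$, such that
$$\sum_{p\text{ starts at }l}f_p\le\rho_l,\qquad\sum_{p\ni l}\alpha_{p,l}=1\qquad\forall l\in[d].$$

For $\boldsymbol w\in\mathbb R_+^r$, let
$$\Gamma(\boldsymbol w)=\mathbb E\sup_{t_1\ge\dots\ge t_r\ge0}\Big\{\sum_{l=1}^r\sqrt{w_l}\,B_l(t_l)-t_1\Big\}.$$
By Brownian scaling, replacing the penalty $t_1$ by $ft_1$ gives $\Gamma(\boldsymbol w)/f$. For $r=1$, we have $\Gamma(w)=w/2$.

**Proposition 2.** For every sharing plan,
$$Q(\mathcal E)\le2\sum_p\frac1{f_p}\,\Gamma\big((\alpha_{p,l}^2v_l)_{l\in p}\big).$$

### 2.3. Connections to a Convex Flow

Both propositions involve Brownian motions sampled at ordered times. The next lemma estimates the gain from choosing these times.

**Lemma 1.** Let $M=\sup_{1\ge t_1\ge\dots\ge t_r\ge0}\sum_l\sqrt{w_l}\,B_l(t_l)$ and $w=\sum_lw_l$.

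(a) $(\mathbb EM^4)^{1/4}\le C\sqrt w\log^{3/4}(e+r)$, and $\Gamma(\boldsymbol w)\le Cw\log^{3/2}(e+r)$.

(b) If every $w_l\ge1$, then $\mathbb EM\ge c\sqrt r\log^{3/4}(e+r)$.

If the times range over a deterministic window of length $\tau$ in place of $[0,1]$, then $\mathbb EM$ is multiplied by $\sqrt\tau$.

With $p$ ranging over all chains, define
$$R(\mathcal E)=\min\Big\{\sum_l\frac{v_l}{F_l}:\ F_l=\sum_{p\ni l}f_p,\ \ \sum_{p\text{ starts at }l}f_p=\rho_l,\ \ f\ge0\Big\}.$$
By path decomposition, this is a convex flow problem of polynomial size. Component $l$ holds $F_l$, equal to $\rho_l$ plus its inflow, and forwards at most $F_l$.

**Theorem 1.** For every system of Section 2.1,
$$\frac1\pi R(\mathcal E)\le Q(\mathcal E)\le C\,R(\mathcal E)\log^{3/2}(e+h).$$

For example, take $\eta$ pairs with unit rates and variances. If one server is connected to all the other types, then $R\ge(\eta-1)^2/\eta$. If the pairs are joined in a directed path, then $R=\sum_{l\le\eta}1/l$. These graphs have the same ERP number and the same number of edges. Theorem 2 and its proof show that the path has $Q=\Theta(\log^{5/2}\eta)$, so the exponent $3/2$ cannot be lowered.

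## 3. Designing and Expanding a Production System

In this section $m=n=\eta$ and $\nu_i=\mu_i=\sigma_i=1$. Type $i$ and server $i$ form *pair* $i$. Both $\rho_l$ and $v_l$ equal the number of types in component $l$. By Corollary 2 of VM, the stationary queue under MaxWeight satisfies
$$\lim_{\epsilon\downarrow0}2\epsilon\,\mathbb E\sum_i\bar q_i=\text{ERP number}.\tag{1}$$

### 3.1. The Best Design with a Given ERP Number

For integers $x\ge1$ and $y\ge0$, let
$$H(x,y)=\log^{3/2}(e+y)\,\log\Big(1+\frac yx\Big),\qquad g(x,y)=\sqrt{H(x,y)}+H(x,y).$$

**Definition 2 (Lollipop).** In an $(x,y)$-lollipop, every pair is joined by its own edge, and pairs $1,\dots,x$ form one CRP component, called the *core*. The only other edges are $(i,i-1)$ for $x<i\le x+y$.

**Theorem 2.** Let $1\le\kappa\le d\le\eta$, and set $x=\eta-d+1$ and $y=d-\kappa$.

(a) Every graph with $\kappa$ connected components and ERP number $d$ has $Q\ge\kappa+c\,g(x,y)$.

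(b) Every $(x,y)$-lollipop has $\kappa$ connected components, ERP number $d$, and $Q\le\kappa+C\,g(x,y)$.

Taking $\kappa=1$ gives the following threshold.

**Corollary 1.** Let $\eta\to\infty$ and $d=d(\eta)$. Connected graphs with ERP number $d$ and $Q\to1$ exist if and only if $d=o(\eta/\log^{3/2}\eta)$. Such graphs with $Q=O(1)$ exist if and only if $d=O(\eta/\log^{3/2}\eta)$.

By (1), MaxWeight is worse than the optimum by a factor of order $d$ on these graphs.

#### 3.1.1. Proof of Theorem 2

We use the following consequence of Lemma 1(b).

**Lemma 2.** Number the CRP components consistently with $\prec$, and let $y\le d$. If $\rho_1+\dots+\rho_s\le x+s$ for all $s\le y$, then $V\ge cH(x,y)$.

**Upper bound.** An edge that is the only link between two balanced parts of a graph carries no fluid. Hence the edges $(i,i-1)$ are redundant, the counts are as stated, and
$$\text{core}\prec x+1\prec\dots\prec x+y.$$
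Give each isolated pair a one-element chain with $f=1$. It contributes exactly $1$ in Proposition 2. If $y=0$, treat the core likewise with $f=x$.

Otherwise, fix $\beta\in(0,1/2]$. Put all the noise of the core on a one-element chain with $f=(1-\beta)x$, which contributes $1/(1-\beta)$. Add the chain $(\text{core},x+1,\dots,x+y)$ with $f=\beta x$, and the chains $(x+s,\dots,x+y)$ with $f=1$ for $s\in[y]$. Set $\alpha_{p,x+s}=f_p/(\beta x+s)$. By Lemma 1(a), the added chains contribute at most
$$C\log^{3/2}(e+y)\sum_{s=1}^y\frac1{\beta x+s}\le\frac{C}{\beta}H(x,y).$$
Thus $Q\le\kappa+2\beta+CH/\beta$. Taking $\beta=\min\{1/2,\sqrt H\}$ proves (b).

**Lower bound, Case I ($\kappa=1$).** We show that $2V-1\ge cg(x,y)$. This is clear for $y=0$, so let $y\ge1$. Number the components $1,\dots,y+1$ consistently with $\prec$, and restrict to $t_1\ge\dots\ge t_{y+1}$. Since $\sum_l(\rho_l-1)=x-1$, Lemma 2 gives
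$$V\ge cH(x,y).\tag{2}$$

We need a second estimate when $H$ is small. Let $t_1$ maximize $\sqrt{\rho_1}B_1(t)-\rho_1t$. The expected maximum is $1/2$. The law of $\rho_1t_1$ is universal and unbounded, so $\mathbb P(t_1\ge1/\eta)\ge c$.

Let $P\le\eta$ be the total load of the other components, and put
$$G=\max\big\{\sqrt P,\ \sqrt y\log^{3/4}(e+y)\big\}.$$
Using either a common time or Lemma 1(b), these components achieve an expected value of at least $c_0G\sqrt\tau-P\tau$ with times in $[0,\tau]$. Here $c_0\le1$ is universal. Take $\tau=c_0^2/(4\eta)$. Since $P\le G\sqrt\eta$, the value is at least $c_0^2G/(4\sqrt\eta)$.

Use these times when $t_1\ge1/\eta$, and use zero otherwise. Independence and $\eta=x+y$ give
$$2V-1\ge c\sqrt{\frac y{x+y}}\,\log^{3/4}(e+y).\tag{3}$$
If $H$ exceeds a large enough constant, then (2) proves the claim. Otherwise $g\le C\sqrt H\le C'$. The right side of (3) is at least $c\sqrt H$ when $y\le x$, and at least $c$ when $y>x$. The claim follows in both cases.

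**Lower bound, Case II ($\kappa>1$).** Let $(x_a,y_a)$ be the parameters of the connected components. Then $x_a\le x$ and $\sum_ay_a=y$. Since $V$ is additive over connected components and $g$ decreases in $x$, Case I gives $2V-\kappa\ge c\sum_ag(x,y_a)$. It remains to check that
$$g(x,y')/y'\ge c\,g(x,y)/y\qquad\text{for }1\le y'\le y.$$
For $y'\ge\sqrt y$, this follows from $\log(e+y')\ge\frac12\log(e+y)$ and the concavity of $\log(1+y/x)$ in $y$. For $y'<\sqrt y$, the inequality $\log(1+u)\ge u/(1+u)$ gives
$$\frac{g(x,y')}{y'}\ge\frac1{\sqrt{y'(x+y)}}\ge\frac{y^{1/4}}{y}\sqrt{\frac y{x+y}}.$$
On the other hand, $g(x,y)\le C\sqrt{y/(x+y)}\log^{5/2}(e+y)$, as one sees by treating $y\le x$ and $y>x$ separately. Proposition 1 now proves (a). $\square$

### 3.2. Expanding a System One Edge at a Time

An *expansion* is a sequence $\mathcal E_0\subseteq\dots\subseteq\mathcal E_{\eta-1}$ that starts from $\mathcal E_0=\{(i,i):i\in[\eta]\}$ and adds at most one edge per step. Its *regret* at step $k$ is
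$$\operatorname{Reg}_k=Q(\mathcal E_k)-(\eta-k).$$
The benchmark $\eta-k$ is within $1$ of the best design that knows its budget $k$ in advance. Indeed, $k$ edges leave at least $\eta-k$ connected components, while a cycle through $k$ pairs has $Q=\eta-k+1$. The regret under MaxWeight is defined in the same way from (1).

Call a step *merging* if it reduces the number of connected components, and *closing* otherwise. Let $c_k$ be the number of closing steps up to $k$. Let $y_k$ be the number of steps since the last closing step, or $k$ if there has been none. Put $x_k=k+1-c_k-y_k$.

Any set of closing steps defines a *lollipop expansion*. Suppose that pairs $1,\dots,N$ are currently connected, with $N=1$ initially. A merging step adds $(N+1,N)$. A closing step adds $(1,N)$ if it is absent.

**Theorem 3.** Every expansion satisfies
$$\operatorname{Reg}_k\ge c_k+c\,g(x_k,y_k)\qquad\forall k\in[\eta-1].$$
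The lollipop expansion with the same closing steps satisfies
$$\operatorname{Reg}_k\le c_k+C\,g(x_k,y_k)\qquad\forall k\in[\eta-1].$$
Under MaxWeight, the regret is at least $c_k+y_k$, with equality for the lollipop expansion.

*Proof.* The graph $\mathcal E_k$ has $\kappa_k=\eta-k+c_k$ connected components, and $\mathcal E_{k-y_k}$ has $\kappa_k+y_k$. Merging steps do not change the transportation polytope. Hence the ERP number of $\mathcal E_k$ satisfies $d_k\ge\kappa_k+y_k$. Equivalently, $d_k-\kappa_k\ge y_k$ and $\eta-d_k+1\le x_k$. The lower bounds follow from (1), Theorem 2(a) and the monotonicity of $g$.

In the lollipop expansion, a closing step with $N\ge2$ completes a cycle through all types and servers of pairs $1,\dots,N$. Placing flow $1/2$ on each edge of this cycle shows that they form one CRP component. Thus $\mathcal E_k$ is an $(x_k,y_k)$-lollipop, and Theorem 2(b) applies. $\square$

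Up to a universal factor in each regret, only the closing times remain to be chosen. We optimize them for two objectives.

**Theorem 4.** As $\eta\to\infty$, minimizing over all expansions gives
$$\min\frac1{\eta-1}\sum_{k=1}^{\eta-1}\operatorname{Reg}_k=\Theta(\log^{3/4}\eta),\qquad\min\max_{k}\operatorname{Reg}_k=\Theta(\log^{5/4}\eta).$$
Under MaxWeight, both minima are $\Theta(\sqrt\eta)$.

Table 1 lists expansions that attain these orders.

**Table 1.** When to close a cycle.

| Policy and objective | Optimal regret | Closing edges | Core size after closing $j$ |
|---|---|---|---|
| MaxWeight, either objective | $\Theta(\sqrt\eta)$ | $\Theta(\sqrt\eta)$ | about $j\sqrt\eta$ |
| Optimal, average | $\Theta(\log^{3/4}\eta)$ | $\Theta(\log^{3/4}\eta)$ | about $\eta j^3/\log^{9/4}\eta$ |
| Optimal, worst case | $\Theta(\log^{5/4}\eta)$ | $\Theta(\log^{5/4}\eta)$ | geometric, ratio $1+\log^{-1/4}\eta$ |

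**Remark 1 (Orientation).** The expansions in Theorem 5 of VM use the edge $(N,N+1)$ where we use $(N+1,N)$. The ERP numbers are the same. With their orientation, however, the $y_k$ new pairs precede the core, so Lemma 2 gives $\operatorname{Reg}_k\ge c_k+cH(1,y_k)-1$. The pairs $(c_k,y_k)$ are distinct, so $\max\{c_k,y_k\}\ge\eta^{1/3}$ for all but $O(\eta^{2/3})$ steps. The average regret is therefore $\Omega(\log^{5/2}\eta)$ for every choice of closing times.

## 4. A Scheduling Policy that Uses Redundant Edges

We now describe the policy behind Proposition 2. Consecutive members of a chain need not be adjacent in the flexibility graph, so capacity must be shifted through other components. This is possible when the requested service stays close to $\boldsymbol\nu$, which the first step ensures.

Fix a sharing plan, $\gamma\in(0,1/2)$, and a small $\delta>0$ independent of $\epsilon$. All state variables start at zero.

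**Algorithm 1.** At the end of slot $k$, do the following.

1. **Smooth the arrivals.** Put $\xi_i(k)=a_i(k)-(1-\epsilon)\nu_i$. Let $\phi_i(k)$ be the point of $[-\delta,\delta]$ nearest to $b_i(k-1)+\xi_i(k)$. Set
$$b_i(k)=b_i(k-1)+\xi_i(k)-\phi_i(k),\qquad\Phi_l(k)=\sum_{i\in\mathcal I_l}\phi_i(k).$$

2. **Pass spare capacity along each chain.** Visit the members $l$ of $p$ in increasing order. The first receives $u^{\rm in}_{p,l}(k)=(1-\gamma)\epsilon f_p$. Each later member receives the output $u$ of its predecessor. With $\zeta=z_{p,l}(k-1)+\alpha_{p,l}\Phi_l(k)-u^{\rm in}_{p,l}(k)$, set
$$z_{p,l}(k)=\zeta^+,\qquad u_{p,l}(k)=\zeta^-.$$

3. **Choose a fluid assignment.** Let $Z_l=\sum_{p\ni l}z_{p,l}$. For $i\in\mathcal I_l$, set
$$\hat s_i(k)=(1-\epsilon+\gamma\epsilon)\nu_i+\phi_i(k)-\frac{Z_l(k)-Z_l(k-1)}{|\mathcal I_l|}.$$
Choose a nonnegative matrix $\chi(k)$ supported on $\mathcal E$, with row sums $\hat{\boldsymbol s}(k)$ and column sums at most $\boldsymbol\mu$.

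4. **Round.** Issue type $i$ tokens to server $j$ until their cumulative number is $\lfloor\sum_{k'\le k}\chi_{ij}(k')\rfloor$. In the next slot, server $j$ redeems as many outstanding tokens as it can, up to $\mu_j$. Each token offers one unit of service to its type. Any remaining capacity is assigned arbitrarily.

**Lemma 3.** For sufficiently small $\delta$ and $\epsilon$, the matrix in Step 3 always exists.

## 5. Conclusion and Future Work

Under optimal scheduling, redundant edges can provide almost all the benefit of pooling. In the symmetric system, this lowers the regret of gradual expansion from $\sqrt\eta$ to a power of $\log\eta$. The resulting design attaches new customer types to the servers of a pooled core and closes cycles only occasionally.

Several questions remain. We have not identified the leading constants, or how small $\epsilon$ must be relative to $\eta$. Our lower bounds on regret require identical pairs. It is also unknown to us whether a policy that does not know the rates can attain the same orders.

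# E-Companion

## Appendix A. Heavy-Traffic Analysis

In this appendix, implied constants may depend on the system, the plan, $\gamma$ and $\delta$, but not on $\epsilon$ or time. For a fixed slot $k$, the "last $\tau$ slots" are $k-\tau+1,\dots,k$. Let $S_l(\tau)$ be the sum of $\xi_i$ over $i\in\mathcal I_l$ and over these slots. The $S_l$ are independent centered random walks with bounded increments, and we extend them to all $\tau\ge0$. By Donsker's theorem for triangular arrays, the processes $\epsilon S_l(\lfloor t/\epsilon^2\rfloor)$ converge jointly to $\sqrt{v_l}B_l(t)$ on compact intervals.

### A.1. The Lower Bound

*Proof of Proposition 1.* Take integers $0\le\tau_l\le k$ with $\tau_l\ge\tau_{l'}$ whenever $l\prec l'$. Mark the customers of each component $l'$ who arrive in the last $\tau_{l'}$ slots. A server of component $l$ can serve such a customer only if $l\preceq l'$, and hence only in the last $\tau_l$ slots. At most $\sum_l\rho_l\tau_l$ marked customers have therefore left. Under every policy,
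$$\sum_iq_i(k)\ge\max_{\boldsymbol\tau}\sum_l\big(S_l(\tau_l)-\epsilon\rho_l\tau_l\big).$$
For $k\ge T/\epsilon^2$, restrict to $\tau_l\le T/\epsilon^2$. The resulting maximum is nonnegative, and its law does not depend on $k$ or the policy. Multiplied by $\epsilon$, it converges in distribution to the supremum defining $V$, restricted to $[0,T]^d$. Apply Fatou's lemma and let $T\to\infty$. $\square$

### A.2. Correctness of Algorithm 1

*Proof of Lemma 3.* Step 2 gives
$$z_{p,l}(k)-z_{p,l}(k-1)=\alpha_{p,l}\Phi_l(k)-u^{\rm in}_{p,l}(k)+u_{p,l}(k).\tag{4}$$
Both $u_{p,l}(k)$ and $|z_{p,l}(k)-z_{p,l}(k-1)|$ are at most $u^{\rm in}_{p,l}(k)+|\Phi_l(k)|$. By induction along the chain, they are at most $\epsilon f_p+m\delta$. Hence $\hat{\boldsymbol s}(k)\to\boldsymbol\nu$ uniformly as $\epsilon,\delta\to0$. For small $\epsilon$ and $\delta$, the vector $\hat{\boldsymbol s}(k)$ is thus nonnegative and satisfies every Hall inequality that is strict for $\boldsymbol\nu$.

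Now let $\mathcal C\subseteq\mathcal I$ have total demand equal to the total supply of its neighborhood $N(\mathcal C)$. In every fluid assignment, the servers in $N(\mathcal C)$ serve only $\mathcal C$. Therefore $\mathcal C\cup N(\mathcal C)$ is the union of a set $U$ of CRP components, and $U$ is closed downward under $\prec$.

Each chain meets $U$ in an initial segment, so (4) telescopes. Writing $\rho(U)=\sum_{l\in U}\rho_l$, we get
$$\sum_{i\in\mathcal C}\hat s_i(k)\le(1-\epsilon+\gamma\epsilon)\rho(U)+(1-\gamma)\epsilon\sum_{p\text{ starts in }U}f_p\le\rho(U).$$
All Hall inequalities hold, and the max-flow min-cut theorem gives $\chi(k)$. $\square$

*Proof of Proposition 2.* We proceed in four steps.

**Step 1 (Smoothing error).** We have $b_i(k)^\pm\le(b_i(k-1)^\pm\pm\xi_i(k)-\delta)^+$. Thus $b_i(k)^\pm$ is stochastically dominated by the maximum of a random walk with bounded increments and drift $-\delta$. Hoeffding's lemma and the maximal inequality for supermartingales give $\mathbb Ee^{\theta|b_i(k)|}=O(1)$ for some $\theta>0$ independent of $\epsilon$. For each fixed $\lambda>0$, Jensen's inequality yields
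$$\mathbb E\max_{0\le\tau\le k}\big(|b_i(k-\tau)|-\lambda\epsilon\tau\big)\le\frac1\theta\log\sum_{\tau\ge0}O(1)e^{-\theta\lambda\epsilon\tau}=O(\log(1/\epsilon)).\tag{5}$$

**Step 2 (Real queues).** In any $\tau$ consecutive slots, server $j$ receives at most $\tau\mu_j+m$ tokens. It therefore never holds more than $\mu_j+m$. Consequently, over any window, the sum of $s_i$ is at least the sum of $\hat s_i$ minus $O(1)$.

For $i\in\mathcal I_l$, the difference $a_i-\hat s_i$ equals the increment of $b_i+Z_l/|\mathcal I_l|$ minus $\gamma\epsilon\nu_i$. Lindley's formula and $Z_l\ge0$ give
$$q_i(k)\le\frac{Z_l(k)}{|\mathcal I_l|}+|b_i(k)|+\max_{0\le\tau\le k}\big(|b_i(k-\tau)|-\gamma\epsilon\nu_i\tau\big)+O(1).$$
By (5),
$$\mathbb E\sum_iq_i(k)\le\sum_p\mathbb E\sum_{l\in p}z_{p,l}(k)+O(\log(1/\epsilon)).\tag{6}$$

**Step 3 (One chain).** Fix $p$, drop it from the notation, and label its members $1,\dots,r$. Set $\tau_{r+1}=0$. For $l=r,\dots,1$, let $\tau_l$ be the least $\tau\ge\tau_{l+1}$ with $z_l(k-\tau)=0$. It exists because $z_l(0)=0$.

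For $\tau_{l+1}\le\tau<\tau_l$, we have $z_l(k-\tau)>0$ and so $u_l(k-\tau)=0$. Sum (4) over the last $\tau_l$ slots, and then over $l$. The outputs of each member cancel the inputs of the next, leaving
$$\sum_lz_l(k)=\sum_l\alpha_l\Big(S_l(\tau_l)+\sum_{i\in\mathcal I_l}\big(b_i(k-\tau_l)-b_i(k)\big)\Big)-(1-\gamma)\epsilon f\tau_1.$$
Use the part $\gamma\epsilon f\tau_1$ of the last term to absorb the buffers through (5). With $f'=(1-2\gamma)f$, we obtain $\epsilon\,\mathbb E\sum_lz_l(k)\le\mathbb EY_\epsilon+o(1)$ uniformly in $k$, where
$$Y_\epsilon=\sup_{\tau_1\ge\dots\ge\tau_r\ge0}\Big\{\epsilon\sum_l\alpha_lS_l(\tau_l)-f'\epsilon^2\tau_1\Big\}.$$

**Step 4 (The limit).** The supremum restricted to $\epsilon^2\tau_1\le T$ converges in distribution to its Brownian counterpart. It is bounded in $L^2$ by Doob's inequality, so its expectation converges too.

For the remaining times, use $(a-b)^+\le a^4/b^3$ for $b>0$, and $\mathbb E\max_{\tau\le N}|S_l(\tau)|^4=O(N^2)$. These show that the range $2^jT<\epsilon^2\tau_1\le2^{j+1}T$ adds $O(1/(2^jT))$ to the expectation. Summing over $j\ge0$ and letting $T\to\infty$ gives
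$$\limsup_{\epsilon\downarrow0}\mathbb EY_\epsilon\le\Gamma\big((\alpha_l^2v_l)_l\big)/f'.$$
Substitute this into (6) and let $\gamma\downarrow0$. $\square$

### A.3. The Flow Formula

*Proof of Theorem 1.* Let $f$ attain $R$. For the upper bound, use the chains with $f_p>0$ and set $\alpha_{p,l}=f_p/F_l$. Then
$$\sum_p\frac1{f_p}\sum_{l\in p}\alpha_{p,l}^2v_l=\sum_l\frac{v_l}{F_l}=R,$$
so Proposition 2 and Lemma 1(a) apply.

For the lower bound, let $\Delta_l=v_l/F_l^2$. Let $T_l$ be the largest total $\Delta$-weight of a chain starting at $l$. The derivative of the objective in $f_p$ is $-\sum_{l\in p}\Delta_l$. By optimality, every chain with $f_p>0$ has maximal weight among the chains with the same start. Hence
$$\sum_l\rho_lT_l=\sum_pf_p\sum_{l\in p}\Delta_l=\sum_lF_l\Delta_l=R.$$
Moreover, $T_l-\Delta_l\ge0$, and $T_l-\Delta_l\ge T_{l'}$ whenever $l\prec l'$. For any $\lambda>0$, we may thus maximize each $B_l$ separately over $[\lambda(T_l-\Delta_l),\lambda T_l]$. This gives
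$$V\ge\sum_l\sqrt{2\lambda v_l\Delta_l/\pi}-\lambda\sum_l\rho_lT_l=\big(\sqrt{2\lambda/\pi}-\lambda\big)R.$$
Take $\lambda=1/(2\pi)$ and apply Proposition 1. $\square$

## Appendix B. Brownian Motions at Ordered Times

### B.1. The Upper Estimate

*Proof of Lemma 1(a).* By scaling, assume $w=1$. Write $X_t=\sum_l\sqrt{w_l}B_l(t_l)$ and
$$D(t,t')=\mathbb E(X_t-X_{t'})^2=\sum_lw_l|t_l-t_l'|.$$

**Step 1 (Discretization).** Round all times down to multiples of $r^{-2}$. The largest rounding error of one Brownian motion has fourth moment at most $Cr^2\cdot r^{-4}$. Since $\sum_l\sqrt{w_l}\le\sqrt r$, rounding changes $M$ by at most $C$ in $L^4$. The remaining index set has at most $(r^2+1)^r\le\exp(2^L)$ elements, where $L=\lceil\log_2(2r^2)\rceil$.

**Step 2 (An ellipsoid).** Represent $t$ by the staircase in $[0,1]^2$ whose columns have widths $w_l$ and heights $t_l$. Then $D$ is the area of the symmetric difference.

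Use coordinates $(x_1,x_2)$ on the square. For $a\in[-1,1]$, let $\psi_t(a)$ be the length of the section of the staircase by the line $x_1-x_2=a$, measured in the coordinate $x_1+x_2$. The boundary of a staircase is $1$-Lipschitz in these rotated coordinates. Hence $\psi_t$ is $2$-Lipschitz and vanishes at $\pm1$. Also,
$$D(t,t')=\tfrac12\|\psi_t-\psi_{t'}\|_1\le\|\psi_t-\psi_{t'}\|_2.$$
The coefficients $\hat\psi_k$ in the orthonormal basis $\sin(k\pi(a+1)/2)$ satisfy $\sum_kk^2\hat\psi_k^2\le4$, by Parseval's identity for the derivative.

**Step 3 (Approximations).** For $i\ge0$, put $\beta_i^2=\sum_{2^i\le k<2^{i+1}}k^2\hat\psi_k^2$. For $1\le j<L$, let $e_j(t)$ be $(\sum_i2^{-|i-j|}\beta_i^2)^{1/2}$, rounded up to a positive multiple of $2^{-j}$. It takes at most $2^{j+1}$ values, and $\sum_je_j(t)^2\le25$.

Fix $j$ and a value of $e_j$. The coefficients with $k\ge2^j$ have Euclidean norm at most $2^{-j}e_j$. For $i<j$, the $i$th block lies in a ball of radius $2^{-j}e_j2^{3(j-i)/2}$ in dimension $2^i$. Cover this ball by at most $(3\cdot4^{j-i})^{2^i}$ balls of radius $2^{-j}e_j2^{-(j-i)/2}$.

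Taking products over $i<j$ and ranging over the values of $e_j$ partitions the index set into at most $\exp(C2^j)$ cells. On each cell $e_j$ is constant, and the $D$-diameter is at most $3\cdot2^{-j}e_j$. Let $\pi_jt$ be a fixed representative of the cell of $t$. Also set $\pi_0t=0$, $e_0=1$, $\pi_Lt=t$ and $e_L=0$. Then
$$D(\pi_jt,\pi_{j-1}t)\le6\cdot2^{-j}\big(e_j(t)+e_{j-1}(t)\big).$$

**Step 4 (Chaining).** With the convention $0/0=0$, let
$$\Xi=\max_{j\in[L]}\max_t\frac{|X_{\pi_jt}-X_{\pi_{j-1}t}|}{\sqrt{2^jD(\pi_jt,\pi_{j-1}t)}}.$$
A union bound gives $\mathbb P(\Xi>u)\le2\sum_{j\ge1}\exp(C2^j-u^22^{j-1})$, so $\mathbb E\Xi^4\le C$. By Hölder's inequality,
$$X_t\le C\,\Xi\sum_{j=0}^L\sqrt{e_j(t)}\le C\,\Xi\,L^{3/4}.$$
This proves the moment bound.

**Step 5 (Unbounded times).** Let $K=(\mathbb EM^4)^{1/4}$. Split the supremum defining $\Gamma$ into the ranges $t_1\le K^2$ and $2^jK^2<t_1\le2^{j+1}K^2$. Brownian scaling and $(a-b)^+\le a^4/b^3$ give
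$$\Gamma(\boldsymbol w)\le K^2+\sum_{j\ge0}\frac{(2^{j+1}K^2)^2K^4}{(2^jK^2)^3}=9K^2.\qquad\square$$

### B.2. The Lower Estimates

*Proof of Lemma 1(b).* Write $\sqrt{w_l}B_l$ as a standard Brownian motion plus an independent centered process, and choose the times from the first summands only. This reduces the claim to $w_l=1$.

For $r<8$, a common time suffices. Otherwise, let $L=\lfloor\log_8r\rfloor$, $N=8^L$ and $\theta=1/(2\sqrt L)$. Set $t_l=0$ for $l>N$. View the first $N$ Brownian motions as a white noise $W$ on $[N]\times[0,1]$, and place column $l$ at position $l-\frac12$.

**Step 1 (A family of curves).** Start with $\psi_0(a)=1-a/N$ on $[0,N]$. At stage $j=0,\dots,L-1$, the function $\psi_j$ is linear on each of the $8^j$ consecutive intervals $I$ of length $N8^{-j}$. Let $\Delta_I$ be its drop on $I$. Given a sign $\omega_I$, add on $I$ the symmetric tent of height $h_I=\theta\Delta_I/2$ with that sign. This defines $\psi_{j+1}$.

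Four of the eight subintervals of $I$ now have drop $(1+\theta)\Delta_I/8$, and four have drop $(1-\theta)\Delta_I/8$. Every curve is therefore decreasing, with values in $[0,1]$. Tent heights shrink by a factor of at most $3/16$ at each stage. Hence all later stages together move the curve on $I$ by at most $3h_I/13<h_I/4$.

**Step 2 (Disjoint test regions).** For $I$ at stage $j$, define
$$A_I=\big\{(l,u):\ l-\tfrac12\text{ is in the middle half of }I,\ \ |u-\psi_j(l-\tfrac12)|\le h_I/4\big\}.$$
Its measure is $|A_I|=\theta|I|\Delta_I/8$, and it depends only on signs from earlier stages.

On the middle half of $I$, the tent has height at least $h_I/2$. Thus, whatever the later signs are, every later curve passes above $A_I$ if $\omega_I=1$ and below it if $\omega_I=-1$. Each later test region lies between two such curves, namely those given by its own two signs. For a fixed sign pattern, all test regions are therefore disjoint.

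**Step 3 (Choosing the signs).** Choose $\omega_I=\operatorname{sign}W(A_I)$, stage by stage, and let $t_l=\psi_L(l-\frac12)$. A fixed pattern $\omega$ is selected exactly when $\omega_IW(A_I(\omega))>0$ for all $I$. These are conditions on independent centered Gaussians, so the selected pattern is uniform.

The region under the final curve of $\omega$ consists of the $A_I(\omega)$ with $\omega_I=1$ and a remainder disjoint from all its test regions. Conditionally on selecting $\omega$, the noise of that remainder has mean zero. Averaging over $\omega$ gives
$$\mathbb E\sum_lB_l(t_l)=\frac1{\sqrt{2\pi}}\,\mathbb E\sum_I\sqrt{|A_I|}=\sqrt{\frac{\theta N}{16\pi}}\;\sum_{j=0}^{L-1}\Big(\frac{\sqrt{1+\theta}+\sqrt{1-\theta}}2\Big)^j.$$
Each term of the last sum is at least $(1-\theta^2)^L\ge3/4$. The total is at least $c\sqrt N L^{3/4}$. $\square$

*Proof of Lemma 2.* Assume $y\ge1$, and let $J$ be the largest integer with $2^{J+1}-1\le y$. For $0\le j\le J$, block $j$ consists of the components $2^j\le l<2^{j+1}$. Given $\tau_j>0$, place the times of block $j$, in nonincreasing order, in the window $[\sum_{i>j}\tau_i,\sum_{i\ge j}\tau_i]$. Set all other times to zero.

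These choices respect $\prec$, and $\sum_l\rho_lt_l\le\sum_j(x+2^{j+1})\tau_j$. By Lemma 1(b),
$$V\ge\sum_{j=0}^J\Big(c\sqrt{2^j\tau_j}\,(j+1)^{3/4}-(x+2^{j+1})\tau_j\Big).$$
Optimizing each $\tau_j$ gives
$$V\ge c\sum_{j=0}^J(j+1)^{3/2}\frac{2^j}{x+2^{j+1}}.$$
Since $y<2^{J+2}$, the fractions sum to at least $c\int_0^y du/(x+u)=c\log(1+y/x)$. They increase in $j$, so the indices $j\ge J/2$ carry at least half of that sum. For these indices, $j+1\ge c\log(e+y)$. $\square$

## Appendix C. Optimal Closing Times

*Proof of Theorem 4.* Let $L=\log\eta$, with $\eta$ large. Since $x_k+y_k\le k+1$, Theorem 3 shows that every expansion satisfies
$$\operatorname{Reg}_k\ge c_k+c\,\frac{y_k}{k+1}\log^{3/2}(e+y_k).\tag{7}$$

For the upper bounds, choose sizes $1=N_0<N_1<\cdots$. Use the lollipop expansion that makes one closing step whenever the number of connected pairs reaches some $N_j$, $j\ge1$. Phase $j$ consists of the steps with $c_k=j$. During this phase, $x_k=N_j$ and $y_k\le N_{j+1}-N_j$, so
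$$\operatorname{Reg}_k\le j+C+C\log^{3/2}(e+y_k)\log(N_{j+1}/N_j).\tag{8}$$

**Average regret, upper bound.** Let $p=\lceil L^{3/4}\rceil$ and $N_j=\lceil\eta(j/p)^3\rceil$ for $j\in[p]$. The terms $j+C$ in (8) sum to $O(\eta p)$ over all steps.

For the last term of (8), phase $0$ contributes $O(\eta p^{-3}L^{5/2})=O(\eta L^{1/4})$. Phase $j\ge1$ has $O(\eta j^2/p^3)$ steps, each contributing $O(L^{3/2}/j)$. These phases contribute $O(\eta L^{3/2}/p)$ together. The total is $O(\eta L^{3/4})$.

**Average regret, lower bound.** If $c_{\lfloor\eta/2\rfloor}\ge L^{3/4}$, then every later step has regret at least $L^{3/4}$. Otherwise, each value of $y_k$ occurs at most $L^{3/4}+1$ times among the steps $k\le\eta/2$. At least $\eta/4$ of these steps then have $y_k\ge\eta/(8L^{3/4})$. By (7), each has regret at least $cL^{3/4}$.

**Worst-case regret, upper bound.** Let $\lambda=L^{-1/4}$ and $N_{j+1}=\lceil(1+\lambda)N_j\rceil$. There are $O(L/\lambda)$ phases. If $\lambda N_j\le1$, then $y_k\le1$ and the last term of (8) is $O(1)$. Otherwise, $N_{j+1}/N_j\le1+2\lambda$ and that term is $O(\lambda L^{3/2})$. Every regret is therefore $O(L^{5/4})$.

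**Worst-case regret, lower bound.** Let $\Delta=\max_k\operatorname{Reg}_k$. We may assume $\Delta\le L^{5/4}$. Also $\Delta\ge c$, by (7) with $k=1$. For $k\ge\sqrt\eta$, we have
$$y_k\le C\Delta k/L^{3/2}.$$
This follows from (7) if $y_k>\sqrt k$, and it holds for large $\eta$ if $y_k\le\sqrt k$.

Take a power of two $K\in[\sqrt\eta,(\eta-1)/2]$. Runs of merging steps inside $(K,2K]$ have length at most $Y=2C\Delta K/L^{3/2}$. Since $L^{3/2}/\Delta\to\infty$, this range contains at least
$$\frac K{Y+1}-1\ge\frac{cL^{3/2}}\Delta$$
closing steps. There are at least $cL$ such disjoint ranges. Thus $\Delta\ge c_{\eta-1}\ge cL^{5/2}/\Delta$, which gives $\Delta\ge cL^{5/4}$.

**MaxWeight.** The pairs $(c_k,y_k)$ are distinct, so at most $(u+1)^2$ steps have $c_k+y_k\le u$. Taking $u=\sqrt\eta/2$ in Theorem 3 shows that the average regret is $\Omega(\sqrt\eta)$. The lollipop expansion that closes once every $\lceil\sqrt\eta\rceil$ steps has $c_k+y_k=O(\sqrt\eta)$ for all $k$. $\square$
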